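\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\lm}{\mathtt{M}}
\newcommand{\ridge}{\mathtt{R}}
\newcommand{\iprod}[1]{\langle#1\rangle}
\newcommand{\iiprod}[1]{(\!(#1)\!)}

\title{Shift Identity and Elementary Proof of the Reconstruction Formula\\
for Joint-Group-Equivariant Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a self-contained proof of the reconstruction formula of Sonoda, Hashimoto, Ishikawa and Ikeda, which says that a joint-group-equivariant machine inverts its ridgelet transform up to a constant. The original proof reduces the formula to Schur's lemma for infinite-dimensional unitary representations, and so to the spectral theorem. We replace both by one identity for the shift on square-summable sequences. The other tools are a change of variables, the Cauchy--Schwarz inequality, polarization, and the fact that an operator with injective adjoint has dense range. No hypothesis is added, and the whole argument takes about a page.
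\end{abstract}

\section{Introduction}

A universality theorem is most informative when it says which parameters produce a given function. The density theorems of \citet{Cybenko1989} and \citet{Hornik1989} do not say this. The \emph{ridgelet transform} of \citet{Murata1996} and \citet{Candes1998} does. One writes a network as an integral $\lm[\gamma]$ of neurons against a weight $\gamma$, and the transform is an explicit operator $\ridge$ that satisfies a \emph{reconstruction formula}
\[
  \lm[\ridge[f]] = c f
\]
with $c$ independent of $f$. If $c\neq0$, then the weight $\ridge[f]/c$ represents $f$.

For one hidden layer, such formulas can be computed by Fourier analysis \citep{Sonoda2024fourier}, recently even for infinite-dimensional inputs \citep{Sonoda2026}. A second method relies on symmetry, as in the theory of square-integrable representations \citep{DufloMoore1976,Grossmann1985}. \citet{Sonoda2024joint} applied it to scalar features that are invariant under a joint action on data and parameters. \citet[Theorem~3.10]{Sonoda2025} extended it to vector-valued \emph{joint-equivariant} features, a class that is closed under composition and therefore contains deep machines. Their theorem is the subject of this note.

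Their proof shows that $\lm$ and $\ridge$ are intertwiners, so that $\lm\circ\ridge$ commutes with an irreducible unitary representation, and then quotes Schur's lemma. The difficulty lies in the quoted result. In finite dimensions, Schur's lemma is proved by choosing an eigenspace. On $L^2$ an operator need not have one, and the standard proof takes a spectral projection instead (\citealp[Theorem~3.5]{Folland2015}; \citealp[Proposition~95]{Libine2012}). Other proofs first construct the continuous functional calculus or the operator square root; we compare them in Section~\ref{sec:discussion}.

We keep the finite-dimensional idea of looking at a kernel, but change the operator. For a self-adjoint $A$, we replace $A-rI$ by
\[
  D=A-rS,
\]
where $S$ is the right shift on square-summable sequences $u=(u_0,u_1,\dots)$ of vectors. This operator satisfies the \emph{shift identity} $\|Du\|^2=\|D^*u\|^2+r^2\|u_0\|^2$. Applied to $\ker D^*$, the identity bounds $A$ from above. Applied to the range of $D$, it bounds $A$ from below. These two bounds are all that the proof needs.

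The closest earlier argument is the geometric proof of the spectral theorem by \citet{LengyelStone1936}, carried to unbounded operators by \citet{Leinfelder1979}. The idea of selecting an invariant subspace by the growth of the iterates $A^kv$, and of bounding $A$ from below on its orthogonal complement, is theirs. Our subspace is a square-summable variant of the one they use. The shift identity is itself the familiar computation of the self-commutator of the unilateral shift \citep[see, e.g.,][]{Halmos1982}. We have not seen it used to obtain these bounds or to prove Schur's lemma.

This note contributes the following.
\begin{itemize}
  \item We show in a dozen lines, without spectral theory, that a self-adjoint operator commuting with an irreducible representation stretches all vectors by the same factor (Lemma~\ref{lem:stretch}).
  \item We combine this with one change of variables to prove the reconstruction formula in its full generality (Theorem~\ref{thm:main}). No result from the works cited above is used in the proof.
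\end{itemize}

\section{Preliminaries}

This section lists the background that the proof uses.

\paragraph{Notation.}
Hilbert spaces are complex, and inner products are linear in the first argument. An operator on a Hilbert space is a bounded linear map. It is \emph{scalar} if it is a multiple of the identity $I$.

\subsection{Hilbert Space and Shift Operator}

Besides Cauchy--Schwarz, we use two basic facts.
\begin{itemize}
  \item[(F1)] If $\ker D^*=\{0\}$, then $D$ has dense range. Indeed, $\ker D^*$ is the orthogonal complement of that range.
  \item[(F2)] If $B$ is self-adjoint and $\iprod{Bf,f}=0$ for all $f$, then $B=0$. Indeed, substituting $f+Bf$ for $f$ gives $2\|Bf\|^2=0$.
\end{itemize}

For a Hilbert space $\calH$, let $\ell^2(\calH)$ be the Hilbert space of sequences $u=(u_0,u_1,\dots)$ in $\calH$ with $\|u\|^2:=\sum_k\|u_k\|^2<\infty$. The shift and its adjoint are
\[
  Su=(0,u_0,u_1,\dots),\qquad S^*u=(u_1,u_2,\dots),
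\]
so $\|Su\|^2-\|S^*u\|^2=\|u_0\|^2$. An operator on $\calH$ acts on $\ell^2(\calH)$ entry by entry. We denote this action by the same letter. It commutes with $S$ and $S^*$.

\subsection{Irreducible Representation}

A \emph{unitary representation} $\pi$ of a group $G$ on $\calH\neq\{0\}$ is a homomorphism $g\mapsto\pi_g$ into the unitary operators on $\calH$. It is \emph{irreducible} if no closed subspace other than $\{0\}$ and $\calH$ is mapped into itself by every $\pi_g$. Taking closures, we see that in this case \emph{every invariant subspace, closed or not, is zero or dense}. We need no topology on $G$.

\section{Main Results}

We work in the setting of \citet{Sonoda2025}. A group $G$ acts by measure-preserving maps on a data domain $(X,\mathrm{d}x)$ and on a parameter domain $(\Xi,\mathrm{d}\xi)$. It also acts on a separable Hilbert space $Y$ of outputs by a unitary representation $\upsilon$. Put
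\[
  \pi_g[f](x):=\upsilon_g f(g^{-1}\cdot x),\qquad f\in L^2(X;Y).
\]
This is an action of $G$, and it is unitary because $\mathrm{d}x$ is invariant and $\upsilon_g$ is unitary.

\subsection{Joint-Equivariant Machine and Ridgelet Transform}

\begin{definition}[\citealp{Sonoda2025}]
A measurable map $\phi:X\times\Xi\to Y$ is a \emph{joint-$G$-equivariant feature map} if $\phi(g\cdot x,g\cdot\xi)=\upsilon_g\phi(x,\xi)$ for all $g,x,\xi$. For two such maps $\phi$ and $\psi$, the \emph{machine} and the \emph{ridgelet transform} are
\[
  \lm_\phi[\gamma](x):=\int_\Xi\gamma(\xi)\phi(x,\xi)\dd\xi,
  \qquad
  \ridge_\psi[f](\xi):=\int_X\iprod{f(z),\psi(z,\xi)}_Y\dd z,
\]
the first being a Bochner integral.
\end{definition}

The first lemma merges the two intertwining computations of \citet{Sonoda2025} into one substitution.

\begin{lemma}\label{lem:commute}
If $\phi$ and $\psi$ are joint-$G$-equivariant and $T:=\lm_\phi\circ\ridge_\psi$ is an operator on $L^2(X;Y)$, then $T\pi_g=\pi_gT$ for every $g\in G$.
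\end{lemma}

\begin{proof}
Substitute $g\cdot z$ for $z$ in the inner integral and $g\cdot\xi$ for $\xi$ in the outer one. Both measures are invariant, so for almost every $x$,
\begin{align*}
  T[\pi_gf](g\cdot x)
  &=\int_\Xi\Big[\int_X\iprod{\upsilon_gf(z),\psi(g\cdot z,g\cdot\xi)}_Y\dd z\Big]\phi(g\cdot x,g\cdot\xi)\dd\xi\\
  &=\int_\Xi\Big[\int_X\iprod{f(z),\psi(z,\xi)}_Y\dd z\Big]\upsilon_g\phi(x,\xi)\dd\xi
  =\upsilon_gT[f](x)=\pi_g[Tf](g\cdot x).\qedhere
\end{align*}
\end{proof}

\subsection{Shift Identity}

The second lemma takes the place of the spectral theorem.

\begin{lemma}\label{lem:stretch}
Let $\pi$ be an irreducible unitary representation on $\calH$, and let $A$ be a self-adjoint operator that commutes with every $\pi_g$. Then $\|Af\|=\|A\|\,\|f\|$ for all $f\in\calH$.
\end{lemma}

\begin{proof}
We may assume $A\neq0$. Fix $0<r<\|A\|$; it suffices to show $r\|f\|\le\|Af\|$. Put $D:=A-rS$ on $\ell^2(\calH)$. Since $A=A^*$ commutes with $S$ and $S^*$, we have $D^*D-DD^*=r^2(S^*S-SS^*)$, and hence
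\begin{equation}\label{eq:shift}
  \|Du\|^2=\|D^*u\|^2+r^2\|u_0\|^2,\qquad u\in\ell^2(\calH).
\end{equation}

The subspace $V:=\{u_0\mid u\in\ker D^*\}$ of $\calH$ is invariant, because $\pi_g$ commutes with $D^*$. The entry of $Du$ with index $0$ is $Au_0$, so \eqref{eq:shift} gives
\[
  \|Au_0\|\le\|Du\|=r\|u_0\|,\qquad u\in\ker D^*.
\]
As $r<\|A\|$, the subspace $V$ is not dense. By irreducibility, $V=\{0\}$. The equation $D^*u=0$ is the recursion $ru_{k+1}=Au_k$, in which $u_0=0$ forces $u=0$. Thus $\ker D^*=\{0\}$, and $D$ has dense range by (F1).

Now let $e:=(f,0,0,\dots)$. For every $u\in\ell^2(\calH)$, Cauchy--Schwarz and \eqref{eq:shift} give
\[
  r|\iprod{Du,e}|=r|\iprod{u_0,Af}|\le r\|u_0\|\,\|Af\|\le\|Du\|\,\|Af\|.
\]
Letting $Du$ tend to $e$, we obtain $r\|f\|^2\le\|f\|\,\|Af\|$.
\end{proof}

\subsection{Main Theorem}

\begin{theorem}[Reconstruction Formula]\label{thm:main}
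Suppose that
\begin{enumerate}
  \item[(1)] $\phi,\psi:X\times\Xi\to Y$ are joint-$G$-equivariant;
  \item[(2)] $\lm_\phi\circ\ridge_\psi$ is a bounded operator on $L^2(X;Y)$;
  \item[(3)] the representation $\pi$ on $L^2(X;Y)$ is irreducible.
\end{enumerate}
Then there is a constant $\iiprod{\phi,\psi}\in\CC$, linear in $\phi$ and conjugate-linear in $\psi$, such that
\[
  \lm_\phi[\ridge_\psi[f]]=\iiprod{\phi,\psi}f\qquad\text{for all }f\in L^2(X;Y).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:commute}, $T:=\lm_\phi\circ\ridge_\psi$ commutes with $\pi$. So does $T^*$, since $\pi_g^*=\pi_{g^{-1}}$. Let $A$ be either of the self-adjoint operators $(T+T^*)/2$ and $(T-T^*)/(2i)$. Lemma~\ref{lem:stretch} and (F2) give $A^2=\|A\|^2I$, and likewise $(A+I)^2=\|A+I\|^2I$. Therefore
\[
  2A=(A+I)^2-A^2-I
\]
is scalar, and hence so is $T$. For any fixed unit vector $f_0$, the scalar is $\iiprod{\phi,\psi}:=\iprod{\lm_\phi[\ridge_\psi[f_0]],f_0}$, which is linear in $\phi$ and conjugate-linear in $\psi$.
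\end{proof}

\begin{remark}
The proof is complete. The following comments concern the scope of the statement.
\begin{enumerate}
\item This is Theorem~3.10 of \citet{Sonoda2025}. They call the constant a bilinear form; the conjugation in $\psi$ comes from the inner product in the definition of $\ridge_\psi$. As in their statement, the constant may vanish, and universality follows when it does not.

\item The proof does not depend on how the integrals in (2) are read. If they define $T$ on a dense invariant subspace and $T$ is extended by continuity, then the relation $T\pi_g=\pi_gT$ extends with it. If $T$ is defined weakly by $\iprod{Tf,h}=\int_\Xi\ridge_\psi[f]\,\overline{\ridge_\phi[h]}\dd\xi$, then the same substitution gives $\iprod{T\pi_gf,\pi_gh}=\iprod{Tf,h}$. Neither $\lm_\phi$ nor $\ridge_\psi$ has to be bounded on its own.

\item In applications to the affine group, $g$ multiplies $\mathrm{d}x$ and $\mathrm{d}\xi$ by positive constants $\alpha_g$ and $\beta_g$, and $\pi_g$ is normalized by $\alpha_g^{-1/2}$. The substitution then gives $T\pi_g=\alpha_g\beta_g\pi_gT$. Taking norms shows that either $T=0$ or $\alpha_g\beta_g=1$ for all $g$. In both cases $T$ commutes with $\pi$, so the theorem still holds.

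\item Complex scalars, which the original statement also uses, cannot be dropped. Let $X$ be a point, let $G=SO(2)$ act on $Y=\RR^2$ and on the unit circle $\Xi$ with its invariant probability measure, and let $J$ be the quarter turn. Then $\psi(\xi)=\xi$ and $\phi(\xi)=J\xi$ give $T=J/2$. For real outputs, (3) should therefore be checked on the complexification.
\end{enumerate}
\end{remark}

\section{Example: Machine of Arbitrary Depth}

Let $X=X_0,X_1,\dots,X_n=Y$ be measurable $G$-spaces. Let $\phi_j:X_{j-1}\times\Xi_j\to X_j$ be measurable layers with $\phi_j(g\cdot x,g\cdot\xi)=g\cdot\phi_j(x,\xi)$, where each $\Xi_j$ carries an invariant $\sigma$-finite measure. The forward pass $x_j:=\phi_j(x_{j-1},\xi_j)$ defines a feature map $\phi(x_0,(\xi_1,\dots,\xi_n)):=x_n$ with parameter domain $\Xi_1\times\dots\times\Xi_n$.

If $x_0$ and all the $\xi_j$ are moved by $g$, then by induction so is every $x_j$. Hence $\phi$ is joint-$G$-equivariant. Applying Theorem~\ref{thm:main} to two such maps that satisfy (2), with $\pi$ irreducible, recovers the deep ridgelet transform of \citet[Corollary~4.1]{Sonoda2025}.

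\section{Example: Operator without Eigenvectors}

To see what the shift achieves, let $A$ be multiplication by $t$ on $L^2[0,1]$, and let $0<r<1$. The kernel of $A-rI$ is zero, so the finite-dimensional argument has nothing to work with. By contrast, the kernel of $D^*=A-rS^*$ consists of the sequences $u_k(t)=(t/r)^kv(t)$ that are square-summable. Summing the geometric series gives
\[
  V=\Big\{v\in L^2[0,1]\ \Big|\ v=0\text{ a.e.\ on }[r,1],\ \int_0^r\frac{|v(t)|^2}{1-t^2/r^2}\dd t<\infty\Big\}.
\]
The closure of $V$ is $L^2[0,r]$. This is the invariant subspace that the spectral theorem would have supplied, and here it comes from a first-order recursion.

\section{Discussion}\label{sec:discussion}

We have derived the reconstruction formula from one substitution and two applications of \eqref{eq:shift}. For a reader who takes Schur's lemma as given, the original proof is already short, and Lemma~\ref{lem:commute} only condenses it. The simplification is in the complete argument. The table lists the routes known to us from ``$A$ is self-adjoint and commutes with $\pi$'' to ``$A$ is scalar'', together with what each must establish beyond basic Hilbert space geometry.

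\begin{center}
\small
\begin{tabular}{p{0.37\textwidth}p{0.55\textwidth}}
\toprule
Route & What has to be established\\
\midrule
Spectral projections \citep{Folland2015}, as in the original proof
& The spectral theorem, including the commutation property of the spectral measure.\\[3pt]
Two continuous functions of $A$ with zero product
& The continuous functional calculus: spectral mapping, equality of norm and spectral radius, and Weierstrass approximation.\\[3pt]
Positive and negative parts of $A-rI$ \citep{RieszNagy1955}
& The operator square root: convergence of an iteration or a series, and positivity and commutation of its limit.\\[3pt]
Extreme positive contractions in the commutant \citep[cf.][]{Kadison1951}
& That they are projections, together with weak operator compactness and the Krein--Milman theorem.\\[3pt]
Growth of iterates \citep{LengyelStone1936,Leinfelder1979}
& Linearity of the set $\{v\mid\|A^kv\|\le r^k\|v\|\text{ for all }k\}$, and a separate argument for the lower bound on its orthogonal complement.\\[3pt]
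This note
& The identity $D^*D-DD^*=r^2(S^*S-SS^*)$, obtained by multiplying out.\\
\bottomrule
\end{tabular}
\end{center}

The present proof uses no spectrum, no compactness and no limit of operators, and the only functions of $A$ that it forms are polynomials of degree at most two. The subspace $V$ is linear and invariant because it comes from a kernel, and both bounds on $A$ are read off the same equation. For a particular architecture, it remains to check hypotheses (2) and (3) and to show that $\iiprod{\phi,\psi}\neq0$, exactly as with the original proof.

\end{document}
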